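# The Decision List Machine Without the Ordering Term

Claude

*Autonomous unpublished manuscript*

## Abstract

The sample compression bound for the decision list machine charges $\ln(r!)$ for the order of its $r$ balls. We show that, for any norm on $\mathbb R^n$, this charge can be replaced by $O(nr)$. A list that is consistent with $m$ examples then has error $O\big(r[\ln(m/r)+\min(n,\ln r)]/m\big)$. This rate is optimal in every Euclidean dimension $n\ge4$, and for long lists in fixed dimension so is our leading constant. If balls may also cover their outside, the ordering term is necessary even in $\mathbb R^4$.

## 1 Introduction

The decision list machine (DLM) of Sokolova, Marchand, Japkowicz and Shawe-Taylor (2002) classifies with an ordered list of $r$ balls, each defined by two of the $m$ training examples. Their main result, Theorem 1 of that paper, bounds its error by the compression method of Littlestone and Warmuth (1986). It charges up to about $2r\ln(m/r)$ for choosing the defining examples and $\ln(r!)$ for a message that orders the balls. Because of the second charge, the bound cannot tend to zero unless $r=o(m/\ln m)$, even for data in the plane.

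Later compression bounds (Marchand and Sokolova, 2005; Laviolette et al., 2005; Hussain et al., 2007; Bazinet et al., 2025) refine the probabilistic argument, but still pay for a message that rebuilds the classifier exactly. For general order-dependent schemes the resulting complexity $r\ln m$ is unavoidable (Hanneke and Kontorovich, 2019). Logarithms can be removed for *stable* schemes (Bousquet et al., 2020; Campi and Garatti, 2023), but the DLM is not stable: deleting examples outside the compression set can change its greedy choices. VC theory does not remove the term either, since unions of $r$ half-spaces in $\mathbb R^4$, and hence unions of $r$ balls, have VC dimension $\Omega(r\ln r)$ (Csikós et al., 2019).

In this paper we remove the factorial without changing the algorithm. The center of a new ball lies outside all earlier balls, and in a normed space this greatly restricts the order. We obtain the complexity
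$$r\,[\ln(m/r)+\min(n,\ln r)],$$
so that in fixed dimension every list of $o(m)$ balls generalizes. We also show that both terms are necessary.

## 2 The Decision List Machine

The training set $S$ consists of $m$ independent examples from an unknown distribution on $X\times\{0,1\}$, where $(X,d)$ is a separable metric space. We write $\mathrm{er}(f)$ for the probability that $f$ misclassifies a new example.

A *ball* is given by two training examples at distinct points and with opposite labels, its *center* $c$ and its *border* $z$. It covers $\{x:d(x,c)<d(z,c)\}$ and outputs the label of $c$. A list $B_1,\dots,B_r$ gives $x$ the output of the first ball that covers it, or a default value if there is none. We call the list **admissible** if, for every $i$, neither the center nor the border of $B_i$ lies in $B_1\cup\dots\cup B_{i-1}$. Its centers are then distinct points.

This includes the lists in Theorem 1 of Sokolova et al. (2002). That theorem treats the algorithm BuildDLM with balls of types $\mathcal P_i$ and $\mathcal N_i$, and its reconstruction takes each center and border from the examples that remain uncovered. Our open balls are the limit $\epsilon\to0$ of their balls of radius $d(z,c)-\epsilon$. We do not need their further requirement that the compression set be correctly classified.

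The *compression set* $\Lambda$ consists of the $r$ centers and the $b\le r$ borders that are not centers. With $\lambda=r+b$, it can be chosen in
$$N_{r,b}\stackrel{\rm def}{=}\binom mr\binom{m-r}{b}$$
ways. The original theorem counts within each class separately. Hussain et al. (2007) showed that a bound of that kind for the set covering machine is incorrect, so we use the count that ignores classes, as Marchand and Sokolova (2005) do.

## 3 Directions and Data-Dependent Balls

A *direction map* with $K$ values assigns to each pair of distinct points $x,c$ a value $\kappa(x,c)\in\{1,\dots,K\}$ such that
$$\kappa(x,c)=\kappa(x,c')\ \Longrightarrow\ d(c,c')<\max\{d(x,c),d(x,c')\}.\tag{1}$$
The following is the classical cone argument behind the theorems of Besicovitch (1945) and Stone (1977).

**Lemma 1** *Every norm on $\mathbb R^n$ has a direction map with $K\le5^n$.*

**Proof** Take a maximal set of unit vectors at mutual distances at least $1/2$. The open balls of radius $1/4$ around them are disjoint and lie in a ball of radius $5/4$, so there are at most $5^n$ of them. Let $\kappa(x,c)$ index one at distance less than $1/2$ from $(c-x)/\|c-x\|$. Suppose that $c=x+\alpha u$ and $c'=x+\beta v$ receive the same value, where $u,v$ are unit vectors and $0<\alpha\le\beta$. Then $\|c-c'\|\le\alpha\|u-v\|+\beta-\alpha<\beta$. ∎

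We will use (1) only when $c$ and $c'$ belong to a given set of $r$ centers. For such a set we may instead give each center its own value. Hence $K$ can always be replaced by $K_r\stackrel{\rm def}{=}\min(K,r)$.

In the original reconstruction, the order does two jobs. It tells which border belongs to which center, and it resolves overlaps between balls. For the first job, it suffices to give the rough directions from each border to its centers. The proof adapts the uniqueness argument for stable matchings with preferences by distance (see Hoffman et al., 2006).

**Lemma 2** *Fix a set $\Lambda$ of $\lambda$ examples and $r$ centers among them. The admissible lists with these centers and with borders in $\Lambda$ yield at most $\binom{K\lambda+r-1}{r}$ different unordered sets of balls.*

**Proof** Number the examples of $\Lambda$. Given a list, let the *anchor* $z(c)$ of a center $c$ be the lowest-numbered example of $\Lambda$ whose distance from $c$ equals the radius of its ball and which lies in no earlier ball. The border qualifies, so the anchor exists. Take as message the multiset of the $r$ pairs $\big(z(c),\kappa(z(c),c)\big)$. There are at most $\binom{K\lambda+r-1}{r}$ messages, so it suffices to show that the message determines the anchor of every center.

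Write $\langle c,z\rangle$ for the pair $(d(c,z),\text{ number of }z)$, and compare such pairs lexicographically. If $z=z(c)$, then every center $c'$ satisfies
$$\kappa(z,c')=\kappa(z,c)\ \text{ and }\ d(z,c')\le d(z,c)\ \Longrightarrow\ \langle c',z(c')\rangle\le\langle c',z\rangle.\tag{2}$$
This is trivial for $c'=c$. Otherwise (1) puts $c'$ inside the ball of $c$, so the ball of $c'$ comes earlier. Then $z$ lies outside the ball of $c'$ and outside all its predecessors. Thus $d(c',z)$ is at least the radius of that ball, and in case of equality $z$ was a candidate for its anchor. This proves (2).

Now let two lists with anchors $z(\cdot)$ and $\tilde z(\cdot)$ have the same message, and suppose that $\Delta=\{c:z(c)\ne\tilde z(c)\}$ is nonempty. Take a smallest pair among all $\langle c,z(c)\rangle$ and $\langle c,\tilde z(c)\rangle$ with $c\in\Delta$. By symmetry, assume it is $\langle c',z\rangle$ with $z=\tilde z(c')$.

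Centers outside $\Delta$ contribute equally to both messages. Hence some $c\in\Delta$ has $z(c)=z$ and $\kappa(z,c)=\kappa(z,c')$. Minimality gives $d(z,c')\le d(z,c)$, so (2) gives $\langle c',z(c')\rangle\le\langle c',z\rangle$. This inequality is strict because $z(c')\ne z$, which contradicts minimality. ∎

For the second job we give up exact reconstruction. A small ball that crosses the boundaries of many nested large balls can be inserted anywhere among them, so many orders may remain possible. We count their error sets instead, keeping track of size in the spirit of Clarkson and Shor (1989). The *error set* of a classifier on a finite sequence of examples is the set of positions that it misclassifies.

**Lemma 3** *Fix $r$ balls with distinct centers, their outputs, and a default value. Let $F$ be the set of classifiers given by the orders in which no center lies in an earlier ball. On any finite sequence of examples, the distinct error sets $E$ of the members of $F$ satisfy*
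$$\sum_Ee^{-\theta|E|}\le(1+2K/\theta)^r\qquad\text{for all }\theta>0.$$

**Proof** Define $\phi(x)\in\{0,1\}^r$ by setting $\phi_i(x)=1$ if $B_i$ is the first ball covering $x$ in at least one allowed order. We claim that $\|\phi(x)\|_1\le K$.

If $x$ is the center $c_i$, only $\phi_i(x)$ is nonzero. If $x$ is not a center, suppose that two balls $B_i,B_j$ cover $x$, with $\kappa(x,c_i)=\kappa(x,c_j)$ and $d(x,c_i)\le d(x,c_j)$. By (1), $c_i\in B_j$. So $B_i$ precedes $B_j$ in every allowed order, and $\phi_j(x)=0$. Each direction therefore contributes at most one nonzero coordinate, which proves the claim.

We now use the argument of Chow (1961). Given an allowed order, let $w_i=\pm2^{-j}$, where $j$ is the position of $B_i$ and the sign is positive when its output is $1$. If $\phi(x)\ne0$, then $(2y-1)\,w\cdot\phi(x)$ is negative when this list misclassifies $(x,y)$ and positive otherwise. If $\phi(x)=0$, all members of $F$ agree at $x$.

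Put $v(E)=\sum_{(x,y)\in E}(2y-1)\phi(x)\in\mathbb Z^r$. If $w$ comes from an order with error set $E$, and $E'$ is a different error set, then every position in the symmetric difference contributes a negative amount to $w\cdot(v(E)-v(E'))$. Hence $v$ is injective. Since $\|v(E)\|_1\le K|E|$,
$$\sum_Ee^{-\theta|E|}\le\sum_{v\in\mathbb Z^r}e^{-\theta\|v\|_1/K}=\Big(1+\frac2{e^{\theta/K}-1}\Big)^r\le(1+2K/\theta)^r.\qquad∎$$

## 4 Bound on the Generalization Error

A compression set, a message and a default value now identify a family $F$ that contains the hypothesis. The next lemma handles this family at a cost that does not grow with the sample size. It uses a ghost sample larger than the training sample, as in Shawe-Taylor et al. (1993).

**Lemma 4** *Let $T\ge1$ and $k\ge0$ be integers, and let $\theta=(T+1)^{-3}$, $Z\ge1$ and $0<\delta<1$. Suppose that a finite family $F$ satisfies $\sum_Ee^{-\theta|E|}\le Z$ on every finite sequence. Put $L=\ln(Z/\delta)$. With probability at least $1-\delta$ over $M$ independent examples, every $f\in F$ making at most $k$ errors on them satisfies*
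$$M\,\mathrm{er}(f)\le(1+1/T)^3\big(k+\sqrt{2kL}+L\big).$$

**Proof** Put $p=1/(T+1)$. Fix $w\ge1/T$, and let $u=w/(1+w)\ge p$ and $t=\ln(1+w)$, so that $e^{-t}=1-u$. Draw $TM$ further examples. Let $k(f)$ and $k'(f)$ count the errors of $f$ on the original and the further examples.

Given the pooled sample, the original examples form a uniformly random subset of size $M$. For a convex function of a sum, the expectation under sampling without replacement is at most that under sampling with replacement (Hoeffding, 1963, Theorem 4). So the number $Y$ of original examples in a pooled error set $E$ satisfies
$$\mathbb E\,e^{-tY}\le(1-pu|E|/M)^M\le e^{-pu|E|}.$$
A classifier with error set $E$ has $k(f)=Y$ and $k'(f)\le|E|$. As $pu\ge\theta$, summing over the error sets gives
$$\mathbb E\max_{f\in F}\exp\{(pu-\theta)k'(f)-tk(f)\}\le Z.$$
By Jensen's inequality, this remains true when $k'(f)$ is replaced by its mean $TM\,\mathrm{er}(f)$. Also $\theta\le p^2u$, so $(pu-\theta)T\ge u(1-p)^2$. By Markov's inequality, with probability at least $1-\delta$ every $f$ with $k(f)\le k$ satisfies
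$$(1-p)^2M\,\mathrm{er}(f)\le\frac{tk+L}{u}\le k+L+\frac{kw}2+\frac Lw,$$
where we used $(1+w)\ln(1+w)\le w+w^2/2$.

Take $w=1/T+\sqrt{2L/k}$ if $k\ge1$, and $w=T$ if $k=0$. The right side is then at most $(1+1/T)(k+\sqrt{2kL}+L)$. Finally, $(1-p)^{-1}=1+1/T$. ∎

**Theorem 1** *Suppose that $X$ has a direction map with $K$ values; for any norm on $\mathbb R^n$ one can take $K=5^n$. Let $0<\delta<1$, and let $\eta\in(0,1]$ be any prescribed function of $(m,r,b,k)$. With probability at least $1-\delta$ over $S$, every admissible list $f$ with $r\ge1$ balls, compression set of size $\lambda=r+b<m$, and $k$ training errors satisfies*
$$\mathrm{er}(f)\le\frac{1+\eta}{m-\lambda}\Big(k+\sqrt{2kL}+L\Big),$$
*where*
$$L\stackrel{\rm def}{=}\ln N_{r,b}+r\Big(2\ln K_r+3\ln\frac{16}\eta\Big)+\ln\frac1{\delta_{r,b,k}}$$
*and $\delta_{r,b,k}\stackrel{\rm def}{=}\delta/[2r(r+1)(b+1)(b+2)(k+1)(k+2)]$.*

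**Proof** Fix $r,b,k$ and the positions in $S$ of the centers and the other borders. Condition on these $\lambda$ examples. The other $M=m-\lambda$ examples remain independent, with the original distribution. Since $\lambda\le2r$, Lemma 2 leaves at most
$$\binom{3K_rr}{r}\le(3eK_r)^r$$
sets of balls. Each of them, with either default value, defines a family $F$ as in Lemma 3. These families depend only on the conditioned examples, and together they contain every admissible list with this compression set and these centers.

Let $T=\lceil4/\eta\rceil$. Then $(1+1/T)^3\le1+\eta$ and $T+1\le6/\eta$. By Lemma 3, each family meets the hypothesis of Lemma 4 with $Z=(433K_r/\eta^3)^r$. Apply that lemma with failure probability
$$\delta'=\frac{\delta_{r,b,k}}{N_{r,b}\,(3eK_r)^r}.$$
Because $3e\cdot433<16^3$, we have $\ln(Z/\delta')\le L$, which gives the stated inequality.

Summing over the sets of balls, the two defaults and the $N_{r,b}$ choices of positions gives a failure probability of at most $2\delta_{r,b,k}$. These quantities sum to at most $\delta$ over $r\ge1$ and $b,k\ge0$. ∎

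**Corollary 1** *There is an absolute constant $C$ such that, for any norm on $\mathbb R^n$, with probability at least $1-\delta$ every admissible list satisfies*
$$\mathrm{er}(f)\le\frac km+C\,\frac{\sqrt{k\Gamma}+\Gamma}m,\qquad\Gamma\stackrel{\rm def}{=}r\Big(\ln\frac{em}r+\min(n,\ln r)\Big)+\ln\frac1\delta.$$

**Proof** The claim is trivial for $r>m/4$ if $C\ge4$. Otherwise take $\eta=r/m$. We have $\ln N_{r,b}\le2r\ln(em/r)$ and $\ln(em)\le r\ln(em/r)$, so $L=O(\Gamma)$. Moreover $(1+\eta)/(m-\lambda)=(1+O(r/m))/m$, and $kr/m\le\Gamma$. ∎

To see the gain, fix $n$ and $\delta$ and let $k=0$.

- For $r=m/\ln m$, the bound containing $\ln(r!)$ stays above a positive constant. Corollary 1 gives $O(\ln\ln m/\ln m)$.
- For $b=r=m^\alpha$ with $0<\alpha<1$, let $\eta$ tend slowly to zero. The coefficient of $(r\ln m)/m$ falls from $2-\alpha$ to $2-2\alpha$.

The gain is asymptotic. For lists of a dozen balls, $\ln(r!)$ remains the smaller charge, and the two bounds can be used together by splitting $\delta$.

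## 5 Lower Bounds on the Generalization Error

We now use the Euclidean metric. The results show that Theorem 1 is tight for the class of lists it covers; they make no claim about particular runs of the greedy algorithm.

Our distributions consist of labeled atoms. An atom is *seen* if it occurs in $S$. Given a partial list, the *clean ball* around an uncovered example is the ball whose border is the nearest uncovered example of the other label. Appending it preserves admissibility, and it misclassifies no training example.

Part (a) below hides errors on unseen atoms, as in Floyd and Warmuth (1995). Part (b) realizes geometrically the block patterns of Hanneke and Kontorovich (2019), with the random labels of Ehrenfeucht et al. (1989).

**Theorem 2**

*(a) Let $\min(r,m/r)\to\infty$. There are distributions on $\mathbb R^4\times\{0,1\}$ for which, with probability $1-o(1)$, some admissible list $f$ has at most $r$ balls, no training errors, and*
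$$\mathrm{er}(f)\ge(1-o(1))\,\frac rm\Big(\ln\frac mr+\ln\min\Big(r,\frac mr\Big)\Big).$$

*(b) There are absolute constants $\gamma,\ell_0>0$ with the following property. Let $\ell$ be an integer with $\ell_0\le\ell\le\gamma\min(n,\ln r,m/r)$. For every learning algorithm $A$ there is a distribution on $\mathbb R^n\times\{0,1\}$ for which, with probability at least $1/2$, some admissible list of at most $r$ balls has no training errors and yet $\mathrm{er}(A(S))\ge r\ell/(300m)$.*

**Proof of (a)** Put $\mu=m/r$, $\mu'=\min(r,\mu)$, $I=\lfloor\mu/\ln^2\mu\rfloor$, $J=\lfloor\mu'/\ln^2\mu'\rfloor$ and $a(N)=\ln(N/\ln N)$. A *gadget* in $\mathbb R^3$ consists of:

- positive atoms $u_1,\dots,u_I$ of mass $1/m$, evenly spaced on the unit circle in the plane $x_3=0$;
- negative atoms $4u_1,\dots,4u_I$ of mass $a(I)/m$;
- negative atoms $v_1,v_1',\dots,v_J,v_J'$ on the $x_3$-axis, where $v_t$ has mass $a(J)/m$ and $v_t'$ has mass $1/m$.

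Each axis atom is equidistant from all the $u_i$. Choose these distances to increase in the listed order and to lie strictly between $3$ and $\min_{j\ne i}\|u_i-4u_j\|$.

Place $g=r-J-1$ translates of the gadget in the hyperplane $x_4=0$, far from each other and from the origin. Their total mass is $o(1)$. Add a distant negative atom of mass $1/4$ in this hyperplane, and negative atoms $s_j=(0,0,0,3^jR)$ of mass $1/(4J)$ for $j=1,\dots,J$. The remaining mass goes to a positive atom at the origin. As $J\le\sqrt m$, all these added atoms are seen with probability $1-o(1)$.

The ball with center $s_j$ and border at the origin is
$$Q_j=\{x:\|x\|^2<2\cdot3^jRx_4\}.$$
It contains no point of the hyperplane and no $s_t$ with $t>j$. Now move each copy $x$ of $v_t$ or $v_t'$ to height $x_4=\|x\|^2/(3^tR)$. For large $R$, the strict distance inequalities within gadgets persist, and the moved atom lies in $Q_j$ exactly when $j\ge t$.

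Call a gadget *good* if, for some $i$ and $t$, the atoms $4u_i,v_t$ are unseen and $u_i,v_t'$ are seen. To estimate this probability, consider $N\in\{I,J\}$ disjoint pairs of atoms with masses $a(N)/m$ and $1/m$. By inclusion–exclusion and $a(N)\le\ln m$, a given pair has its first atom unseen and its second seen with probability asymptotic to $(1-1/e)(\ln N)/N$. For two pairs, the joint probability is asymptotic to the square of this value. Chebyshev's inequality shows that such a pair exists with probability $1-o(1)$. So each gadget is good with probability $1-o(1)$. By Markov's inequality, with probability $1-o(1)$ there are $(1-o(1))r$ good gadgets.

Start with the list $Q_1,\dots,Q_J$. For each good gadget, insert the ball with center $u_i$ and border $v_t'$ between $Q_{t-1}$ and $Q_t$ (before $Q_1$ if $t=1$). The list is admissible. The inserted ball covers all positive atoms of its gadget, and it misclassifies exactly the two unseen atoms $4u_i$ and $v_t$.

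While a positive example remains uncovered, append its clean ball. The distant negative atom guarantees that a border exists. This takes at most one ball for each bad gadget and one for the origin. With a negative default, the final list has at most $J+g+1=r$ balls and no training errors. Its error is at least $(1-o(1))r[a(I)+a(J)]/m$, and $a(I)\sim\ln\mu$, $a(J)\sim\ln\mu'$. ∎

**Proof of (b)** Let $s=8^\ell$. Choose $8s$ unit vectors in $\mathbb R^\nu$, where $\nu=75(\ell+1)$, with pairwise inner products at most $1/3$. They exist by a union bound, since two normalized random sign vectors violate this condition with probability at most $e^{-\nu/18}$. A gadget in $\mathbb R\times\mathbb R^\ell\times\mathbb R^\nu$ now consists of:

- *Test atoms* $(t,e_j,0)$ for $1\le t\le s$ and $1\le j\le\ell$, where $e_j$ is a standard basis vector. Their labels are fixed by independent fair coins. Those with first coordinate $t$ form block $t$, with label vector $w(t)\in\{0,1\}^\ell$.
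- *Sites* $(0,w,R\xi)$, with a group of $4\cdot4^\ell$ sites for each pattern $w\in\{0,1\}^\ell$ and each label. Each of the $8s$ sites uses a different one of the chosen vectors $\xi$.
- Two *guards* $(\pm(s+1),0,0)$ with opposite labels.

Guards have mass $s/m$, and the other atoms have mass $1/m$. Take $g=\lfloor r/(10s)\rfloor$ independent gadgets far apart, and put the remaining mass on one distant atom. For small $\gamma$ and large $\ell_0$, the construction fits in $\mathbb R^n$, the gadgets have total mass at most one, and $gs\ge r/20$.

After subtracting $R^2+\|w\|^2$, the squared distance from a site $(0,w,R\xi)$ is $t^2+1-2w_j$ to a test atom and $(s+1)^2$ to either guard. To any other site it is at least $R^2/3-\ell$. For large $R$, a growing ball therefore meets the blocks in order, then both guards together, and only then other sites. Within a block, it first meets the atoms with $w_j=1$.

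Call a gadget *good* if both guards are seen, each group has at least $2\cdot4^\ell$ seen sites, and each pattern equals $w(t)$ for at most $2\cdot4^\ell$ blocks. The events that different atoms are seen are pairwise negatively correlated, so all these counts have variance at most their mean. By Chebyshev's inequality and a union bound, a gadget is bad with probability $O(2^{-\ell})$.

In each good gadget, for $t=1,\dots,s$, append the clean ball around an unused seen positive site of pattern $w(t)$, and then the clean ball around an unused seen negative site. The guards are equidistant from each site and have opposite labels. Hence these balls never cover a guard, another site, or an atom outside the gadget. By induction on $t$, the first ball leaves no positive example of block $t$ uncovered, and the second leaves no negative one.

Then append clean balls while both labels remain among the uncovered examples, and use the remaining label as default. The list has no training errors. Its centers are distinct atoms, none of which is a test atom of a good gadget. With $g'$ bad gadgets, its length is therefore at most
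$$g(8s+2)+1+g's\ell\le9gs+g's\ell.$$
By Markov's inequality, this is at most $10gs\le r$ with probability $1-O(\ell2^{-\ell})$.

Each test atom is unseen with probability at least $1/4$. Given $S$, the labels of the unseen test atoms are independent fair coins. By Chebyshev's inequality, with probability $1-O(1/s)$ at least $gs\ell/5$ test atoms are unseen and $A(S)$ misclassifies at least a third of them. Its error is then at least $r\ell/(300m)$. For large $\ell_0$ all these events hold together with probability at least $1/2$, so the same is true for some fixed labeling. ∎

Apply (b) to the algorithm that returns a shortest consistent admissible list, and use (a) when no $\ell$ is available or when (a) gives more. Together with Corollary 1, this determines the worst-case error of consistent admissible lists of at most $r$ balls, at any fixed confidence above $1/2$. For $n\ge4$, and $r$ and $m/r$ above an absolute constant, it is
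$$\Theta\Big(\min\Big\{1,\ \frac rm\Big[\ln\frac mr+\min(n,\ln r)\Big]\Big\}\Big).$$
For fixed $n\ge4$ and $\sqrt m\le r=o(m)$, part (a) and Theorem 1 with $\eta=1/\ln(m/r)$ also give the constant: the worst-case error is $(2+o(1))\frac rm\ln\frac mr$.

Sokolova et al. (2002) also allow *outside balls*, of types $\mathcal P_o$ and $\mathcal N_o$. Such a ball has a center $c$ and a border $z$ with the same label, covers $\{x:d(x,c)>d(z,c)\}$, and outputs the other label. Their second theorem charges up to order $r\ln r$ for describing these lists. We finish by showing that this charge is necessary in fixed dimension, so low dimension alone does not explain Theorem 1. We use dyadic rectangles and exponential coordinates as in Pach and Tardos (2013) and Csikós et al. (2019), and add a sweep that lets $O(r)$ centers suffice.

**Theorem 3** *There is a constant $\gamma>0$ such that, for all large $r$ and all $m\ge r\ln r$, some distribution on $\mathbb R^4\times\{0,1\}$ has the following property. With probability at least $1/40$, some list of at most $r$ ordinary and outside balls, whose centers and borders are uncovered when used, has no training errors and has error at least $\gamma r\ln r/m$.*

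**Proof** Choose $s=2^\ell$ with $r/206<s\le r/103$. A *tile* is a product $[t_1,t_2]\times[i_1,i_2]$ of dyadic intervals of $\{1,\dots,s\}$ that contains $s$ cells. There are $s(\ell+1)$ tiles, and each cell lies in $\ell+1$ of them, one of each shape.

Place a *site* $c\in\mathbb R^3$ at $(c,0)$, and an *item* $(\psi,v)\in\mathbb R\times\mathbb R^3$ at $(v,\sqrt{R-2\psi-\|v\|^2})$. Their squared distance is $\|c\|^2+R-2(\psi+c\cdot v)$. So the items farthest from $c$ are those of smallest *score* $\psi+c\cdot v$. For large $R$, sites are closer to one another than to any item. With $H=16s^2$, we use the following atoms:

- negative sites $c_i=(H^{-i-1/2},H^{i-1/2},0)$ for $1\le i\le s$;
- a positive site $c_+=(0,0,1)$, and a negative site $c_-$ so close to it that all strict comparisons of scores from $c_+$ also hold from $c_-$;
- for each tile, the negative item $\big(t_1,(H^{i_1},H^{-i_2},t_2-t_1)\big)$;
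- for $1\le t\le s$, two items called *markers*: a positive $z_t=\big(3s,(0,0,t+\frac13-3s)\big)$ and a negative $z_t'=\big(2s,(0,0,t+\frac23-2s)\big)$.

The scores are as follows.

| Site | Tile | $z_t$ | $z_t'$ |
|---|---|---|---|
| $c_i$ | in $(t_1,t_1+1)$ if $i_1\le i\le i_2$, otherwise above $4s$ | $3s$ | $2s$ |
| $c_+$ | $t_2$ | $t+\frac13$ | $t+\frac23$ |

Give each tile mass $1/(8m)$ and each site and marker mass $2\ell/m$. The total is below one, and the rest is added to $c_+$. All sites and markers are seen with probability $1-o(1)$.

Call a cell *free* if all its tiles are unseen. This has probability $q=(1-\frac{\ell+1}{8m})^m\ge1/s$. Select each free cell independently with probability $1/(sq)$, so that every cell is selected with overall probability $1/s$. Two cells sharing exactly $j$ tiles are both free with probability
$$\Big(1-\frac{2\ell+2-j}{8m}\Big)^m\le q^2\Big(1-\frac j{8m}\Big)^{-m}\le q^2e^{j/4}.$$
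Their shared tiles have consecutive shapes and intersect in $s2^{1-j}$ cells. Within a given tile, a cell therefore shares exactly $j$ tiles with at most $js2^{1-j}$ other cells. So the number $Y$ of selected cells in a tile satisfies
$$\mathbb EY=1,\qquad\mathbb EY^2\le1+\sum_{j\ge1}j2^{1-j}e^{j/4}<12.$$
By Cauchy–Schwarz, $\Pr(Y>0)\ge1/12$. Hence, with probability at least $1/24$, at least $1/24$ of the tiles contain a selected cell. At most $100s$ cells are selected with probability at least $0.99$. For large $r$, both events hold and all sites and markers are seen with probability at least $1/40$.

Build the list in rounds $t=1,\dots,s$. In round $t$, append the following outside balls:

1. For each selected cell $(t,i)$, the one with center $c_i$ whose border is the farthest uncovered negative example.
2. The one with center $c_+$ and border $z_t$.
3. The one with center $c_-$ and border $z_t'$.

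Step 2 gives a negative label to the remaining tiles with $t_2=t$, and to $z'_{t-1}$ if $t>1$. Step 3 newly covers only $z_t$. In step 1, a seen uncovered tile has $t_2\ge t$ and does not contain the free cell $(t,i)$, so its score from $c_i$ exceeds $t+1$. As $z_s'$ is uncovered, the border has score in $[t+1,2s]$. The ball therefore covers no site or marker, and it covers every tile containing $(t,i)$. None of these tiles has received a negative label earlier, so all are misclassified.

After round $s$, the only uncovered positive atom is $c_+$. Append its clean ball and use a negative default. The list has at most $102s+1\le r$ balls and no training errors, and its error is at least $s(\ell+1)/(192m)$. ∎
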